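\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RB}{\mathcal{R}^{\Box}}
\renewcommand{\qed}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\title{\LARGE\bf The Volume of Integrator Reach Sets by Averaging Bang-Bang Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haddad and Halder found the volume of the integrator reach set in closed form, for a single initial state and box-valued inputs. We give a short self-contained proof of their theorem, for any number of inputs and any relative degrees. The idea is to average a bang-bang control over the reach set of a chain of $n$ integrators. The averaged trajectory is a polynomial of degree $2n$, and by the symmetry of the set, it starts and ends at rest. This determines the trajectory, and with it the ratio of the volumes in dimensions $n$ and $n-1$. The proof uses no zonotope approximation, no Pfaffians, and no Selberg integral.
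\end{abstract}

\section{Introduction}\label{sec:Intro}
Chains of integrators with bounded inputs are standard test cases for reach set computation. To measure the conservatism of a numerical over-approximation, one needs the size of the true set. Haddad and Halder \cite[Thm. 5]{HH} showed that its volume is an explicit product involving factorials. In their proof, the factorials come from a multiple integral whose value is quoted from the literature. This prompts two questions.
\begin{itemize}
\item[\textbf{Q1.}] Can the volume be derived from the dynamics and elementary calculus alone (Section \ref{sec:Size})?
\item[\textbf{Q2.}] Which feature of the control system produces the factorials (Section \ref{subsec:Average})?
\end{itemize}

Let $r_1,\hdots,r_m$ be positive integers with sum $d$, and write $[m]:=\{1,\hdots,m\}$. The system of interest is
\begin{align}
\dot{\bm{x}}=\bm{A}\bm{x}+\bm{B}\bm{u},\quad \bm{x}\in\mathbb{R}^{d},\quad \bm{u}(\cdot)\in\mathcal{U}\subset\mathbb{R}^{m},
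\label{Dyn}
\end{align}
where
\[\bm{A}:=\blkdiag(\bm{A}_1,...,\bm{A}_m),\;\; \bm{B}:=\blkdiag(\bm{b}_1,...,\bm{b}_m).\]
The $r_j\times r_j$ block $\bm{A}_j$ has ones on the superdiagonal and zeros elsewhere, and $\bm{b}_j:=(0,\hdots,0,1)^{\top}\in\mathbb{R}^{r_j}$. The input set is
\begin{align}
\mathcal{U}:=[\alpha_1,\beta_1]\times\hdots\times[\alpha_m,\beta_m],\quad \alpha_j\leq\beta_j.
\label{Box}
\end{align}
The \emph{reach set} $\RB(\{\bm{x}_0\},t)$ consists of the states $\bm{x}(t)$ that measurable inputs with values in $\mathcal{U}$ produce from $\bm{x}(0)=\bm{x}_0$.

The derivation in \cite{HH}, which builds on \cite{HH0}, approximates this set by zonotopes. It combines the continuity of the volume with the zonotope volume formula \cite{Shephard} to obtain a limit of sums of Vandermonde determinants. The Euler--Maclaurin formula turns the limit into a multiple of
\begin{align}
\int_{[0,1]^{n}}\prod_{1\leq i<k\leq n}|s_k-s_i|\dd\bm{s},
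\label{deBruijn}
\end{align}
and de Bruijn's Pfaffian evaluation \cite{deBruijn} of \eqref{deBruijn} finishes the proof.

The other routes known to us also need a separate argument for the constant. One may quote the volume integral for zonoids and recognize \eqref{deBruijn} as a Selberg integral, whose standard evaluations pass through integrals with additional parameters \cite{FW}. One may generalize the exponents in the determinant and use induction, which requires a rational function identity in $n$ variables; see \cite[Sec. 4]{Zhao} for a discrete time analogue. Or one may pass from the zonoid to the convex hull of the moment curve \cite{ALM}, whose volume is known from Selberg's integral \cite{KS} or from the theory of canonical moments \cite{DS}.

In the present proof, this separate argument is replaced by two facts: a symmetric set has its centroid at the origin, and a polynomial of degree $2n$ with $n$-fold zeros at $0$ and $t$ is a multiple of $\tau^{n}(\tau-t)^{n}$. The value of \eqref{deBruijn} is then a consequence.

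We use switching times as coordinates on the reach set (Proposition \ref{Prop:Coordinates}). These coordinates are classical in the Markov moment problem \cite{KN} and in time optimal control \cite{KoSk}; see \cite{CPSA} for recent nonlinear developments. The $L^{1}$ approximation argument by which we justify them is classical too, and is included so that nothing is left to citation. The closest precedent we know for the averaging is due to Owhadi and Scovel \cite{OS}. They express the mean of the Hausdorff moment space in Markov--Krein coordinates and, with the help of Selberg's formula, obtain reproducing kernel identities for polynomials. What we contribute is Proposition \ref{Prop:Average} and its use to \emph{determine} the volume, which we have not seen elsewhere.

Sec. \ref{sec:Prelim} fixes the notation and reduces the problem to one input. Sec. \ref{sec:BangBang} introduces the bang-bang controls and their average. Sec. \ref{sec:Size} states the volume formula and some by-products, and Sec. \ref{sec:Epilogue} concludes. The proofs are in the Appendix.

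\section{Preliminaries}\label{sec:Prelim}
The time $t>0$ is fixed throughout, and $n$ is a positive integer.

\subsubsection{Terminal state}
For bounded measurable $u:[0,t]\to\mathbb{R}$, let $z$ solve $z^{(n)}=u$ with $z(0)=\hdots=z^{(n-1)}(0)=0$. The terminal state $(z(t),\hdots,z^{(n-1)}(t))^{\top}$ equals
\begin{align}
\bm{E}_n(u):=\int_0^t u(\tau)\,\bm{\xi}_n(t-\tau)\dd\tau,
\label{DefE}
\end{align}
where $\bm{\xi}_n(s):=\left(s^{n-1}/(n-1)!,\hdots,s,1\right)^{\top}$.

For $\bm{y}\in\mathbb{R}^{n}$, put $q_{\bm{y}}(\tau):=\langle\bm{y},\bm{\xi}_n(t-\tau)\rangle$. The map $\bm{y}\mapsto q_{\bm{y}}$ is a linear bijection onto the polynomials of degree less than $n$, and
\begin{align}
\langle\bm{y},\bm{E}_n(u)\rangle=\int_0^t q_{\bm{y}}\,u\dd\tau.
\label{Pairing}
\end{align}

\subsubsection{Normalized reach set}
Let
\[\cK_n:=\{\bm{E}_n(u)\mid |u|\leq 1\},\quad V_n:=\vol(\cK_n),\quad V_0:=1.\]
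Since $\bm{E}_n$ is linear, the bounded set $\cK_n$ is convex and satisfies $\cK_n=-\cK_n$. Like any convex set, it has a boundary of Lebesgue measure zero.

\subsubsection{Box-valued input uncertainty}
For $j\in[m]$, let
\begin{align}
\mu_j:=(\beta_j-\alpha_j)/2,\qquad \nu_j:=(\beta_j+\alpha_j)/2.
\label{Defmu}
\end{align}
The admissible inputs are $u_j=\nu_j+\mu_jv_j$, where the measurable functions $|v_j|\leq 1$ can be chosen independently. Thus $\RB(\{\bm{x}_0\},t)$ is a translate of $\mu_1\cK_{r_1}\times\hdots\times\mu_m\cK_{r_m}$, and
\begin{align}
\vol\left(\RB(\{\bm{x}_0\},t)\right)=\prod_{j=1}^{m}\mu_j^{r_j}V_{r_j}.
\label{Product}
\end{align}

\section{Bang-Bang Controls}\label{sec:BangBang}
\subsection{Switching Times as Coordinates}\label{subsec:Coordinates}
Let $\cS_n:=\{\bm{s}\in\mathbb{R}^{n}\mid 0<s_1<\hdots<s_n<t\}$. For $\bm{s}\in\cS_n$, define
\[p_{\bm{s}}(\tau):=\prod_{i=1}^{n}(\tau-s_i),\;\; u_{\bm{s}}:=\sgn p_{\bm{s}},\;\; \bm{\varphi}(\bm{s}):=\bm{E}_n(u_{\bm{s}}).\]
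The control $u_{\bm{s}}$ switches at $s_1,\hdots,s_n$ and ends with the value $+1$. Adding up its jumps, we have for $\tau\notin\{s_1,\hdots,s_n\}$,
\begin{align}
u_{\bm{s}}(\tau)=1-2\sum_{i=1}^{n}(-1)^{n-i}\,\mathbf{1}_{\tau<s_i},
\label{Jumps}
\end{align}
where $\mathbf{1}_{\tau<s_i}$ is $1$ if $\tau<s_i$, and $0$ otherwise.

\begin{proposition}\label{Prop:Coordinates}
(\textbf{Switching time coordinates}) The map $\bm{\varphi}$ is injective on $\cS_n$, and $\interior\cK_n\subseteq\bm{\varphi}(\cS_n)\subseteq\cK_n$.
\end{proposition}

By \eqref{DefE} and \eqref{Jumps}, $\bm{\varphi}$ is a polynomial map with $\partial\bm{\varphi}/\partial s_i=\pm2\,\bm{\xi}_n(t-s_i)$. Its Jacobian is therefore a scaled Vandermonde determinant, with absolute value
\begin{align}
J_n(\bm{s})=\frac{2^{n}}{0!\,1!\cdots(n-1)!}\prod_{1\leq i<k\leq n}(s_k-s_i)>0.
\label{Jacobian}
\end{align}
Proposition \ref{Prop:Coordinates} permits the change of variables $\bm{x}=\bm{\varphi}(\bm{s})$, which gives
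\begin{align}
\int_{\cS_n}\!J_n\dd\bm{s}=V_n,\qquad \int_{\cS_n}\!\bm{\varphi}\,J_n\dd\bm{s}=\int_{\cK_n}\!\bm{x}\dd\bm{x}=\bm{0}.
\label{MassCentroid}
\end{align}
The last equality holds because $\cK_n=-\cK_n$. We regard $\cS_0$ as one point of unit mass, with $J_0=1$ and $p_{\bm{s}}=1$, so that the first identity also holds for $n=0$.

\subsection{The Averaged Control}\label{subsec:Average}
Almost every point of $\cK_n$ is reached by exactly one $u_{\bm{s}}$. Integrating this control over the reach set gives
\begin{align}
f(\tau):=\int_{\cS_n}u_{\bm{s}}(\tau)\,J_n(\bm{s})\dd\bm{s},\qquad 0\leq\tau\leq t.
\label{Deff}
\end{align}
In words, $f/V_n$ is the mean control when the target is drawn uniformly from $\cK_n$.

\begin{proposition}\label{Prop:Average}
(\textbf{Averaged control}) For every $n\geq1$,
\begin{itemize}
\item[(i)] $f(t)=V_n$,
\item[(ii)] $\bm{E}_n(f)=\bm{0}$,
\item[(iii)] $f$ is a polynomial, and $f^{(n)}\equiv4V_{n-1}$.
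\end{itemize}
\end{proposition}

The reason for (iii) is that the sign of the jump at $s_i$ cancels the absolute value in the factor $\prod_{k\neq i}|s_i-s_k|$ of the Jacobian.

As an example, take the double integrator. Here $J_2=4(s_2-s_1)$, and $u_{\bm{s}}(\tau)=-1$ exactly when $s_1<\tau<s_2$. Hence
\begin{align*}
f(\tau)&=V_2-8\int_0^{\tau}\!\!\int_{\tau}^{t}(s_2-s_1)\dd s_2\dd s_1\\
&=V_2-4t\,\tau(t-\tau).
\end{align*}
Indeed $f''=8t=4V_1$. Property (ii) requires $\int_0^tf\dd\tau=0$, which forces $V_2=2t^{3}/3$.

For general $n$, properties (ii) and (iii) force the trajectory driven by $f$ to be a multiple of $\tau^{n}(\tau-t)^{n}$. The factorials in the volume arise from comparing the $n$th and $2n$th derivatives of this polynomial at $\tau=t$.

\section{Size}\label{sec:Size}
\subsection{Volume}
The following is \cite[Thm. 5]{HH}.

\begin{theorem}\label{Thm:Volume}
(\textbf{Volume}) For the system \eqref{Dyn} with input set \eqref{Box} and $\mu_j$ as in \eqref{Defmu}, and for any $\bm{x}_0\in\mathbb{R}^{d}$ and $t>0$,
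\begin{align}
&\vol\left(\RB(\{\bm{x}_0\},t)\right)\nonumber\\
&\qquad=2^{d}\prod_{j=1}^{m}\bigg\{\mu_j^{r_j}\,t^{r_j(r_j+1)/2}\prod_{k=1}^{r_j-1}\frac{k!}{(2k+1)!}\bigg\}.
\label{VolumeFormula}
\end{align}
\end{theorem}

We obtain it from the recursion
\begin{align}
V_n=\frac{4\,n!\,t^{n}}{(2n)!}\,V_{n-1}=2t^{n}\frac{(n-1)!}{(2n-1)!}\,V_{n-1}.
\label{Recursion}
\end{align}
For $n=1,2,3,4$, this gives $2t$, $2t^{3}/3$, $t^{6}/45$ and $t^{10}/18900$. The last three agree with the values computed from nested sums in \cite{HH0}.

\begin{remark}\label{Rem:deBruijn}
Taking $t=1$ in \eqref{Jacobian}, \eqref{MassCentroid} and \eqref{Recursion} shows that \eqref{deBruijn} equals $n!\prod_{k=1}^{n-1}(k!)^{2}/(2k+1)!$. This is the evaluation that \cite{HH} takes from \cite{deBruijn}.
\end{remark}

\begin{remark}\label{Rem:Legendre}
From \eqref{Recursion} and \eqref{Trajectory} below, the mean control is
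\[\frac{f(\tau)}{V_n}=\frac{1}{n!\,t^{n}}\frac{\mathrm{d}^{n}}{\mathrm{d}\tau^{n}}\big[\tau^{n}(\tau-t)^{n}\big].\]
This is Rodrigues' formula for the Legendre polynomial $P_n(2\tau/t-1)$. The inner integral in \eqref{fFormula} is thus proportional to $P_n'(2\sigma/t-1)$, which is a special case of a theorem of Aomoto \cite{Aomoto}. Neither fact is used in the proofs.
\end{remark}

\subsection{Diameter and Semialgebraicity}
Two further results, \cite[Thms. 4 and 6]{HH}, take only a few lines in the same notation.

\begin{corollary}\label{Cor:Further}
Under the hypotheses of Theorem \ref{Thm:Volume}, the set $\RB(\{\bm{x}_0\},t)$ is compact and semialgebraic, and its diameter is
\[2\bigg(\sum_{j=1}^{m}\mu_j^{2}\sum_{k=1}^{r_j}\Big(\frac{t^{k}}{k!}\Big)^{2}\bigg)^{1/2}.\]
\end{corollary}

\section{Epilogue}\label{sec:Epilogue}
\subsubsection*{Recap}
We proved the Haddad--Halder volume formula, for a single initial state and box-valued inputs, by studying one function $f$. Its terminal value is the volume in dimension $n$, and its $n$th derivative is four times the volume in dimension $n-1$. The symmetry of the reach set fixes the ratio of the two.

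\subsubsection*{What Next}
The centroid identity uses only symmetry, whereas the polynomial form of $f$ uses the integrator dynamics and the constant input bounds. It would be interesting to know for which other system matrices, or time-varying bounds, the averaged control still determines the volume.

\appendix

\subsection{Proof of Proposition \ref{Prop:Coordinates}}
The inclusion $\bm{\varphi}(\cS_n)\subseteq\cK_n$ holds since $|u_{\bm{s}}|\leq1$.

\noindent\underline{Step 1 (injectivity):} Suppose $\bm{\varphi}(\bm{s})=\bm{\varphi}(\bm{s}')$. The polynomial $p_{\bm{s}}-p_{\bm{s}'}$ has degree less than $n$, so \eqref{Pairing} gives
\[\int_0^t(p_{\bm{s}}-p_{\bm{s}'})(\sgn p_{\bm{s}}-\sgn p_{\bm{s}'})\dd\tau=0.\]
The integrand is nonnegative, and is positive wherever the two signs differ. Hence $u_{\bm{s}}=u_{\bm{s}'}$ almost everywhere, and $\bm{s}=\bm{s}'$.

\noindent\underline{Step 2 (interior points):} Let $\bm{x}\in\interior\cK_n$. For some $\varepsilon>0$, the point $\bm{x}+\varepsilon\bm{y}/\|\bm{y}\|_2$ lies in $\cK_n$ for all $\bm{y}\neq\bm{0}$. By \eqref{Pairing},
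\begin{align}
\langle\bm{y},\bm{x}\rangle+\varepsilon\|\bm{y}\|_2\leq\int_0^t|q_{\bm{y}}|\dd\tau\quad\text{for all }\bm{y}\in\mathbb{R}^{n}.
\label{Interior}
\end{align}
The continuous function
\[G(\bm{y}):=\int_0^t|\tau^{n}+q_{\bm{y}}(\tau)|\dd\tau-\langle\bm{y},\bm{x}\rangle\]
is therefore at least $\varepsilon\|\bm{y}\|_2-t^{n+1}$, and so has a minimizer $\bm{y}^{*}$. The monic polynomial $p(\tau):=\tau^{n}+q_{\bm{y}^{*}}(\tau)$ has finitely many zeros. By dominated convergence we may differentiate $G$ under the integral sign, and $\nabla G(\bm{y}^{*})=\bm{0}$ reads
\[\bm{x}=\bm{E}_n(\sgn p).\]

Let $s_1<\hdots<s_k$ be the points of $(0,t)$ where $p$ changes sign, so that $0\leq k\leq n$. One of the polynomials $\pm\prod_{i=1}^{k}(\tau-s_i)$ has the same sign as $p$ almost everywhere on $[0,t]$. If $k<n$, that polynomial is $q_{\bm{y}}$ for some $\bm{y}\neq\bm{0}$. Then \eqref{Pairing} gives $\langle\bm{y},\bm{x}\rangle=\int_0^t|q_{\bm{y}}|\dd\tau$, contradicting \eqref{Interior}. Thus $k=n$, $p=p_{\bm{s}}$, and $\bm{x}=\bm{\varphi}(\bm{s})$.\qed

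\subsection{Proof of Proposition \ref{Prop:Average}}
Since $u_{\bm{s}}(t)=1$, part (i) is the first identity in \eqref{MassCentroid}. By Fubini's theorem, $\bm{E}_n(f)=\int_{\cS_n}\bm{\varphi}\,J_n\dd\bm{s}$, so part (ii) is the second.

For (iii), given $\bm{s}\in\cS_n$ and $i\in[n]$, put $\sigma:=s_i$ and let $\bm{w}\in\cS_{n-1}$ list the other coordinates of $\bm{s}$. Exactly $n-i$ factors of $p_{\bm{w}}(\sigma)$ are negative, so \eqref{Jacobian} gives
\[(-1)^{n-i}J_n(\bm{s})=\frac{2}{(n-1)!}\,p_{\bm{w}}(\sigma)\,J_{n-1}(\bm{w}).\]
For each $i$, the map $\bm{s}\mapsto(\bm{w},\sigma)$ only permutes coordinates. Almost every $(\bm{w},\sigma)\in\cS_{n-1}\times(0,t)$ arises from exactly one pair $(\bm{s},i)$, found by sorting. Substituting \eqref{Jumps} in \eqref{Deff} therefore yields
\begin{align}
f(\tau)=V_n-\frac{4}{(n-1)!}\int_{\tau}^{t}\!\!\int_{\cS_{n-1}}\!\!\!\!p_{\bm{w}}(\sigma)J_{n-1}(\bm{w})\dd\bm{w}\dd\sigma.
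\label{fFormula}
\end{align}
Every $p_{\bm{w}}$ is monic of degree $n-1$. By \eqref{MassCentroid}, the inner integral is a polynomial in $\sigma$ with leading term $V_{n-1}\sigma^{n-1}$. Hence $f$ is a polynomial and $f^{(n)}\equiv4V_{n-1}$.\qed

\subsection{Proof of Theorem \ref{Thm:Volume}}
Let $z$ solve $z^{(n)}=f$ with $z(0)=\hdots=z^{(n-1)}(0)=0$. By Proposition \ref{Prop:Average}(ii), also $z(t)=\hdots=z^{(n-1)}(t)=0$. By Proposition \ref{Prop:Average}(iii), $z$ is a polynomial with $z^{(2n)}\equiv4V_{n-1}$. Consequently,
\begin{align}
z(\tau)=\frac{4V_{n-1}}{(2n)!}\,\tau^{n}(\tau-t)^{n}.
\label{Trajectory}
\end{align}
Proposition \ref{Prop:Average}(i) now gives
\[V_n=f(t)=z^{(n)}(t)=\frac{4V_{n-1}}{(2n)!}\,n!\,t^{n},\]
which is \eqref{Recursion}. Starting from $V_0=1$, we get
\[V_n=2^{n}\,t^{n(n+1)/2}\prod_{k=1}^{n-1}\frac{k!}{(2k+1)!}.\]
Inserting this in \eqref{Product} gives \eqref{VolumeFormula}, because $\sum_jr_j=d$.\qed

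\subsection{Proof of Corollary \ref{Cor:Further}}
The definition of $u_{\bm{s}}$ and the identity \eqref{Jumps} extend to the closed simplex $\overline{\cS}_n$. So the polynomial map $\bm{\varphi}$ sends $\overline{\cS}_n$ onto a compact subset of $\cK_n$, which contains $\interior\cK_n$ by Proposition \ref{Prop:Coordinates}. A convex set of positive volume lies in the closure of its interior, whence $\cK_n=\bm{\varphi}(\overline{\cS}_n)$. Thus $\RB(\{\bm{x}_0\},t)$ is a polynomial image of a product of closed simplices, and is compact. It is semialgebraic by the Tarski--Seidenberg theorem \cite[Ch. 2]{BCR}, according to which polynomial images of semialgebraic sets are semialgebraic.

The components of $\bm{\xi}_n$ are nonnegative on $[0,t]$. Hence $\cK_n$ lies in the axis-parallel box with opposite corners $\pm\bm{E}_n(1)=\pm(t^{n}/n!,\hdots,t)^{\top}$, and contains both corners. The product $\mu_1\cK_{r_1}\times\hdots\times\mu_m\cK_{r_m}$ likewise lies in a box and contains two opposite corners. Its diameter is the length of the diagonal of that box, which is the stated value.\qed

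\end{document}
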